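\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cdom}{\overline{\operatorname{dom}}\,}
\newcommand{\Gx}{\Gamma_0(X)}
\newcommand{\Pm}{\mathcal{P}(X)}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\px}[1]{\operatorname{P}_{#1}}
\newcommand{\nc}[1]{\operatorname{N}_{#1}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\pinf}{+\infty}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
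\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{When the square of a proximal mapping is proximal:\\
a spectral theorem for homogeneous convex functions\\ of degree $p\neq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $f$ be a nonnegative, proper, lower semicontinuous convex function on a
real Hilbert space which is positively homogeneous of degree $p\geq 1$,
$p\neq 2$. We prove that the square of the proximal mapping of $f$ is a
gradient if and only if $f$ is the $L^p$ energy of a closed convex set $C\ni 0$
whose projectors satisfy $\px{C}\preceq\px{2C}$ in the resolvent order.
We describe these sets geometrically and show that they are exactly the sets
that carry a nonlinear functional calculus. A condition on a single composition
therefore forces all powers to be proximal, and it diagonalizes the proximal
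mappings and the gradient flow of $f$. For absolutely one-homogeneous
functions, we obtain a converse to a theorem of Bungert, Burger, Chambolle and
Novaga: gradient flow and variational regularization agree for all data only if
all subgradients of least norm are eigenvectors.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 47J10; Secondary 47A60, 47H20, 52A41, 90C25.

\noindent{\bfseries Keywords:}
convex function, functional calculus, gradient flow, homogeneous function,
nonlinear eigenvector, projector, proximal mapping, resolvent order,
spectral theorem.
}

\section{Introduction}

Throughout,
\begin{equation}
\text{$X$ is a real Hilbert space,}
\end{equation}
and $\Gx$ is the class of proper, lower semicontinuous, convex functions from
$X$ to $\left]-\infty,\pinf\right]$. The \emph{proximal mapping} of $f\in\Gx$
is $\px{f}:=(\Id+\partial f)^{-1}$, and $\Pm$ is the set of all such mappings.
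For a nonempty closed convex set $C$, we write $\px{C}$, $\nc{C}$, $d_C$ and
$\sigma_C$ for its projector, normal cone operator, distance function and
support function. A \emph{gradient} is a continuous mapping $X\to X$ which is
the Fr\'echet gradient of a real function. We call $f$ \emph{homogeneous of
degree $p$} if $f(tx)=t^pf(x)$ for all $t>0$ and $x\in X$; symmetry is not
required.

Bartz, Bauschke and Wang \cite{BBW} introduced the \emph{resolvent order} on
firmly nonexpansive mappings:
\begin{equation}
S\preceq T\quad:\Leftrightarrow\quad\text{$T-S$ is firmly nonexpansive.}
\end{equation}
It extends the two orders on which linear spectral theory and Zarantonello's
conical spectral theory \cite{Zara} are built. In \cite[Example~3.8]{BBW}, they
observed that the proximal mapping $T$ of the norm satisfies
\begin{equation}
\label{e:chain}
(\forall n\in\mathbb{N})\quad T^n\in\Pm
\quad\text{and}\quad 0\preceq T^{n+1}\preceq T^n\preceq\Id .
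\end{equation}
This is a special property, since $\Pm$ is not closed under composition
(see \cite{Comb} for operations that do preserve $\Pm$). Soft thresholding of
coordinates and of singular values share it, because these mappings act by a
scalar function on an orthogonal decomposition of their argument. We ask
whether \eqref{e:chain} can hold for any other reason.

Let us call a closed convex set $C$ \emph{spectral} if
\begin{equation}
\label{e:spectral}
0\in C\quad\text{and}\quad\px{C}\preceq\px{2C}.
\end{equation}
We will see that such a set assigns to every $x\in X$ a unique positive measure
$\mu_x$ on $[0,\pinf]$, of total mass $\|x\|^2$, such that
\begin{equation}
\label{e:mu}
(\forall t>0)\quad d_{tC}^2(x)=\int_{[0,\pinf]}(1-t/r)_+^2\,d\mu_x(r).
\end{equation}
For $p\in\left[1,\pinf\right[$, the \emph{$L^p$ energy} of $C$ is
\begin{equation}
\label{e:energy}
f_{C,p}\colon X\to[0,\pinf]\colon
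x\mapsto\frac1p\int_{[0,\pinf]}r^{p-2}\,d\mu_x(r),
\end{equation}
where the integrand is extended to $0$ and $\pinf$ by its limits. For the cube
$[-1,1]^n$ this is $\frac1p\sum_k|x_k|^p$.

\emph{Our aim is to prove the following spectral theorem. Let $f\in\Gx$ be
nonnegative and homogeneous of degree $p\geq1$, $p\neq2$. Then $\px{f}\px{f}$
is a gradient if and only if $T=\px{f}$ satisfies \eqref{e:chain}, and this
happens if and only if $f=f_{C,p}$ for a spectral set $C$, which is then
unique.}

No smoothness, compactness or separability is assumed. The same sets $C$
appear for every $p\neq 2$, so a function with this property in one such degree
generates a whole $L^p$ scale.

The closest earlier work concerns $p=1$. Following Gilboa \cite{Gilboa} and
Burger, Gilboa, Moeller, Eckardt and Cremers \cite{BGMEC}, Bungert, Burger,
Chambolle and Novaga \cite{BBCN} studied absolutely one-homogeneous functions
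whose subgradients of least norm are eigenvectors. Under this hypothesis they
showed that the gradient flow coincides with the path $t\mapsto\px{tf}x$, and
they obtained orthogonality relations and a spectral measure. We use their
argument in Lemma~\ref{l:flow}, and we prove that their hypothesis is also
necessary. Conditions for the coincidence of the two paths on graphs are given
in \cite{KSS}. For other degrees, eigenvectors arise as asymptotic profiles of
the flow \cite{BB}, and a spectral transform was proposed in \cite{CG}. We know
of no earlier result that derives an exact decomposition from a property of
$\px{f}\px{f}$.

For $p>1$, the main step is to compare two identities for the derivative of
$\lambda\mapsto\px{\lambda f}y$. One comes from homogeneity and the other from
cyclic monotonicity. Together they show that, for a dense set of points $y$ in
$\cdom f$, the entire path is generated by one linear self-adjoint operator.

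Section~\ref{s:aux} contains the tools that we need. Spectral sets are
characterized in Section~\ref{s:sets}, and their functional calculus is
constructed in Section~\ref{s:calc}. The spectral theorem is proved in
Section~\ref{s:main}. Consequences and examples follow in Section~\ref{s:last}.
Unexplained notation is as in \cite{BC}.

\section{Auxiliary results}
\label{s:aux}

If $\partial f(x)\neq\varnothing$, then $\partial^0f(x)$ denotes its element of
least norm. Integration along segments shows that a limit of gradients is a
gradient, provided that the convergence is uniform on bounded sets, or that it
is pointwise and the mappings are nonexpansive.

\begin{fact}
\label{f:Moreau}
A mapping $T\colon X\to X$ belongs to $\Pm$ if and only if it is a gradient and
both $T$ and $\Id-T$ are monotone. If $S$ and $T$ belong to $\Pm$, then
$S\preceq T$ if and only if $T-S$ is monotone.
\end{fact}
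\begin{proof}
See \cite{Moreau} and \cite[Fact~2.4 and Corollary~2.6]{BBW}.
\end{proof}

\begin{fact}
\label{f:res}
Let $f\in\Gx$, let $x\in X$, and set $J_\lambda:=\px{\lambda f}$ for
$\lambda>0$. Then the following hold:
\begin{enumerate}
\item\label{f:resi}
$\|J_\lambda x-J_\nu x\|\leq|1-\nu/\lambda|\,\|x-J_\lambda x\|$.
\item\label{f:resii}
$J_\lambda x\to\px{\cdom f}x$ as $\lambda\downarrow0$.
\item\label{f:resiii}
If $x\in\dom\partial f$, then $(x-J_\lambda x)/\lambda\to\partial^0f(x)$ as
$\lambda\downarrow0$.
\item\label{f:resiv}
The Moreau envelope $f_\lambda\colon x\mapsto\min_y\big(f(y)+\|x-y\|^2/(2\lambda)\big)$
has gradient $(\Id-J_\lambda)/\lambda$, and $f_\lambda\uparrow f$ as
$\lambda\downarrow0$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Chapter~II]{Brezis} and \cite[Chapters~12 and~23]{BC}.
\end{proof}

\begin{fact}{\rm\textbf{(gradient flow)}}
\label{f:flow}
Let $f\in\Gx$ and let $u\in\dom\partial f$. There is a unique Lipschitz curve
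$u(\cdot)\colon\RR_+\to\dom\partial f$ that starts at $u$ and has right
derivative $-e(t)$ at every $t\geq0$, where $e(t):=\partial^0f(u(t))$.
The function $\|e(\cdot)\|$ is nonincreasing, and
$f(u(t))=f(u)-\int_0^t\|e(s)\|^2\,ds$. The flow extends by continuity to a
semigroup on $\cdom f$, where $u(t)=\lim_n(\px{(t/n)f})^nu$.
\end{fact}
\begin{proof}
See \cite[Chapters~III and~IV]{Brezis}.
\end{proof}

\begin{fact}{\rm\textbf{(Phelps)}}
\label{f:Phelps}
A locally Lipschitz mapping from a separable Hilbert space to a Hilbert space
is G\^ateaux differentiable outside a Borel set which is null for every
nondegenerate Gaussian measure.
\end{fact}
\begin{proof}
See \cite{Phelps} or \cite[Chapter~6]{BL}.
\end{proof}

At a point of G\^ateaux differentiability, a locally Lipschitz mapping obeys
the chain rule along differentiable curves. The next lemma is a form of the
symmetry of second derivatives.

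\begin{lemma}
\label{l:lin}
Let $A$ and $B$ map an open subset $U$ of a Hilbert space to $X$, and suppose
that both are G\^ateaux differentiable at $w\in U$. If
$\{(Av,Bv)\mid v\in U\}$ is cyclically monotone, then the bilinear form
$\beta(\xi,\eta):=\scal{A'(w)\xi}{B'(w)\eta}$ is symmetric and positive
semidefinite.
\end{lemma}
\begin{proof}
Let $\xi_0,\ldots,\xi_n=\xi_0$ be a cycle. For small $t>0$,
\[
\sum_k\scal{A(w+t\xi_{k+1})-A(w+t\xi_k)}{B(w+t\xi_k)-Bw}\leq0.
\]
Dividing by $t^2$ and letting $t\downarrow0$, we obtain
$\sum_k\beta(\xi_{k+1}-\xi_k,\xi_k)\leq0$. The cycle $0,\xi,0$ gives
$\beta(\xi,\xi)\geq0$. Polygons inscribed in the loop
$\tau\mapsto\xi\cos\tau+\eta\sin\tau$ give, in the limit,
$\beta(\eta,\xi)\leq\beta(\xi,\eta)$. Now exchange $\xi$ and $\eta$.
\end{proof}

For Lipschitz mappings, the following result is due to Zarantonello
\cite[Theorem~4.1]{Zara}; see also \cite[Theorem~3.2]{BBuiW}. We need it
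without that assumption. The proof adapts Vlasov's argument for the convexity
of Chebyshev sets \cite{Vlasov}.

\begin{lemma}
\label{l:eik}
Let $Q\colon X\to X$ be the Fr\'echet gradient of $\frac12\|Q(\cdot)\|^2$. Then
$Q=\Id-\px{D}$ for a nonempty closed convex set $D$.
\end{lemma}
\begin{proof}
The function $d:=\|Q(\cdot)\|$ is continuous and has a gradient of norm $1$
wherever it is positive. Hence it is $1$-Lipschitz. Suppose that $d(x)>0$, let
$R>1$, and set $\alpha:=1-R^{-2}$. Ekeland's principle, applied on the closed
ball of center $x$ and radius $R$, yields a point $x_R$ of this ball such that
$d(x_R)\geq d(x)+\alpha\|x_R-x\|$ and $d\leq d(x_R)+\alpha\|\cdot-x_R\|$ on the
ball. Since $\|\nabla d(x_R)\|=1>\alpha$, this point lies on the boundary, say
$x_R=x+Rv$ with $\|v\|=1$. For every $h\in X$,
\[
d(x+h)\geq d(x_R)-\|Rv-h\|\geq d(x)+\scal{v}{h}-\frac{2+\|h\|^2}{2R}.
\]
Adding the same inequality for $-h$ and letting $R\to\pinf$ gives
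$d(x+h)+d(x-h)\geq2d(x)$. This is trivial if $d(x)=0$. So $d$ is convex, and
$D:=d^{-1}(0)$ is closed and convex.

Let $\tau:=d(x)>0$ and $w:=\px{\tau d}x$, so that $\|x-w\|\leq\tau$. If
$d(w)>0$, then $x-w=\tau\nabla d(w)$ and $d(x)\geq d(w)+\tau>\tau$, which is
absurd. Thus $w\in D$ and $d_D\leq d$. The reverse inequality holds because $d$
is $1$-Lipschitz. Therefore $Q=\nabla\frac12d_D^2=\Id-\px{D}$.
\end{proof}

\section{Spectral sets}
\label{s:sets}

In this section, $C$ is a closed convex set that contains $0$. We abbreviate
\begin{equation}
\sigma:=\sigma_C,\quad F:=\partial\sigma,\quad T_0:=\Id,\quad
T_t:=\px{t\sigma}=\Id-\px{tC}\quad(t>0).
\end{equation}
Thus $F(u)=\{c\in C\mid\scal{c}{u}=\sigma(u)\}$ is the face of $C$ exposed by
$u$. For $t>0$, we have $F(tu)=F(u)$, $T_tx=tT_1(x/t)$, and
\begin{equation}
\label{e:basic}
c\in F(u)\;\Leftrightarrow\;u\in\nc{C}(c),\qquad
u=T_tx\;\Leftrightarrow\;x\in u+tF(u).
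\end{equation}

\begin{definition}{\rm\textbf{(eigenvector)}}
A vector $e$ is an \emph{eigenvector} of $C$ if $e\in F(e)$, i.e., if $e\in C$
and $\scal{c}{e}\leq\|e\|^2$ for every $c\in C$.
\end{definition}

The next proof follows \cite[Theorem~4.5]{BBCN}, where $C$ is symmetric.

\begin{lemma}
\label{l:flow}
Suppose that every value of $\partial^0\sigma$ is an eigenvector of $C$. Let
$u\in X$ and $c\in F(u)$. Then $t\mapsto T_tu$ is the gradient flow of $\sigma$
starting at $u$, and
\begin{equation}
\label{e:normal}
T_tu\in\nc{C}(c)\quad\text{and}\quad T_su-T_tu\in\nc{C}(c)
\qquad(0\leq s\leq t).
\end{equation}
\end{lemma}
\begin{proof}
Let $u(t)$ and $e(t)$ be as in Fact~\ref{f:flow}. The function
$h(t):=\sigma(u(t))-\scal{c}{u(t)}$ is nonnegative and Lipschitz, $h(0)=0$, and
almost everywhere
\[
h'(t)=\scal{c}{e(t)}-\|e(t)\|^2=\scal{c}{e(t)}-\sigma(e(t))\leq0.
\]
So $h$ vanishes. Hence the closed convex cone $\nc{C}(c)$ contains every
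$u(t)$, almost every $e(t)$, and thus every $u(s)-u(t)=\int_s^te$ with
$s\leq t$. Applying this to the flow starting at $u(s)$, we see that
$e(s)\in F(u(t))$ for $s\leq t$. Consequently $u-u(t)=\int_0^te\in tF(u(t))$,
which means that $u(t)=T_tu$.
\end{proof}

\begin{theorem}{\rm\textbf{(characterizations of spectral sets)}}
\label{t:sets}
Let $C$ be a closed convex set containing $0$. Then the following are
equivalent:
\begin{enumerate}
\item\label{t:setsi} $C$ is spectral, i.e., $\px{C}\preceq\px{2C}$.
\item\label{t:setsii} $T_1T_1$ is a gradient.
\item\label{t:setsiii} $F(u)\subseteq F(T_tu)$ for all $u\in X$ and $t>0$.
\item\label{t:setsiv} $T_sT_t=T_{s+t}$ for all $s,t\geq0$.
\item\label{t:setsv} The point of least norm of every nonempty face $F(u)$ is
an eigenvector of $C$.
\end{enumerate}
In this case, $\px{sC}\preceq\px{tC}$ whenever $0<s<t$.
\end{theorem}
\begin{proof}
``\ref{t:setsi}$\Rightarrow$\ref{t:setsii}'':
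Set $R:=\px{2C}-\px{C}$, and let $c\in F(v)$. On the ray $2c+\RR_+v$, the sum
of the firmly nonexpansive mappings $\px{C}$ and $R$ is constantly $2c$. So
each of them is constant there, with values $c'$ and $2c-c'$, say. Since
$2c-c'+sv\in\nc{C}(c')$ for every $s>0$, we have $v\in\nc{C}(c')$. Hence
\begin{equation}
\label{e:R}
(\forall s\geq0)\quad\scal{R(2c+sv)}{v}=\scal{2c-c'}{v}=\sigma(v).
\end{equation}
Let $x\in X$. Monotonicity gives $\scal{Rx-(2c-c')}{x-2c-sv}\geq0$, and
$s\to\pinf$ yields $\scal{Rx}{v}\leq\sigma(v)=\scal{c}{v}$. The choice
$c=\px{C}Rx$, $v=Rx-c$ shows that $Rx\in C$. The choice $2c=\px{2C}x$, $v=T_2x$,
$s=1$ in \eqref{e:R} then shows that $Rx\in F(T_2x)$. As $T_1x=T_2x+Rx$, we
deduce from \eqref{e:basic} that $T_1T_1=T_2$.

``\ref{t:setsii}$\Rightarrow$\ref{t:setsiii}'':
Write $T_1^2=\nabla g$ with $g(0)=0$. Since $T_1^2$ vanishes on $C$, so does
$g$. Let $c\in F(u)$ and set $x:=c+u$; every point of $X$ has this form.
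Because $T_1(c+su)=su$ for $s\geq0$,
\[
g(x)=\int_0^1\scal{T_1(su)}{u}\,ds=\tfrac12d_C^2(u)=\tfrac12\|T_1^2x\|^2 .
\]
By Lemma~\ref{l:eik}, $T_1^2=\Id-\px{D}$ for a closed convex set $D$. Set
$v:=T_1u=T_1^2x$ and $c':=u-v\in C$. Then $\px{D}x=c+c'$, so the points
$x_s:=c+c'+sv$, where $s>0$, satisfy $T_1^2x_s=sv$. Hence $T_1x_s\in sv+F(v)$,
and
\[
s^2\|v\|^2+2s\sigma(v)\leq\|T_1x_s\|^2=d_C^2(x_s)\leq\|x_s-c'\|^2
=s^2\|v\|^2+2s\scal{c}{v}+\|c\|^2 .
\]
Letting $s\to\pinf$ gives $c\in F(v)$. This proves \ref{t:setsiii} for $t=1$,
and the general case follows by scaling.

``\ref{t:setsiii}$\Rightarrow$\ref{t:setsiv}'':
This is an instance of Yu's decomposition criterion \cite{Yu}. If $s,t>0$,
$u=T_tx$ and $v=T_su$, then $x\in v+sF(v)+tF(u)\subseteq v+(s+t)F(v)$.

``\ref{t:setsiv}$\Rightarrow$\ref{t:setsii}'': $T_2$ is a gradient.

``\ref{t:setsiii}$\Rightarrow$\ref{t:setsv}'':
Let $e:=\partial^0\sigma(u)$. By \ref{t:setsiii}, both $u$ and $T_tu$ are
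orthogonal to $F(u)-F(u)$. By Fact~\ref{f:res}\ref{f:resiii}, so is $e$. Let
$\delta>0$ and set $x:=\delta u+e$, so that $T_1x=\delta u$. Using
\ref{t:setsiii} and \ref{t:setsiv}, we get
\[
\px{C}(2x)\in F(T_{1/2}x)\subseteq F(T_1x)=F(u).
\]
Since $\scal{x}{\cdot}$ is constant on $F(u)$, it follows that
$\px{C}(2x)=\px{F(u)}(2x)=e$. Letting $\delta\downarrow0$ yields
$\px{C}(2e)=e$, i.e., $e\in F(e)$.

``\ref{t:setsv}$\Rightarrow$\ref{t:setsi}'':
Lemma~\ref{l:flow} gives \ref{t:setsiii}, and hence \ref{t:setsiv}. Let
$0<s<t$ and set $R:=\px{tC}-\px{sC}=T_s-T_t=\px{(t-s)C}T_s$. Apply
\eqref{e:normal} to $u=T_sx$ and $c=s^{-1}\px{sC}x$. We find that
\[
x=\px{sC}x+Rx+T_tx,\quad Rx\in\nc{sC}(\px{sC}x),\quad T_tx\in\nc{(t-s)C}(Rx).
\]
Normal cone operators are monotone, so $\scal{Rx-Ry}{x-y}\geq\|Rx-Ry\|^2$ for
all $x$ and $y$. This proves \ref{t:setsi} and the final assertion.
\end{proof}

The ``only if'' part of the next result is the converse announced in the
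introduction.

\begin{corollary}{\rm\textbf{(gradient flow and variational regularization)}}
\label{c:converse}
Suppose that $C=-C$. Then $t\mapsto\px{t\sigma}x$ is the gradient flow of
$\sigma$ for every $x\in\cdom\sigma$ if and only if every subgradient of least
norm of $\sigma$ is an eigenvector.
\end{corollary}
\begin{proof}
``$\Leftarrow$'': Use Lemma~\ref{l:flow} and continuity.
``$\Rightarrow$'': The mappings $T_t$ form a semigroup on the closed subspace
$V:=\cdom\sigma$. Since $T_t=T_t\px{V}$ for $t>0$, they form a semigroup on
$X$, and Theorem~\ref{t:sets} applies.
\end{proof}

\section{The functional calculus of a spectral set}
\label{s:calc}

Let $\Ac$ be the space of continuous functions $\psi\colon\RR_+\to\RR$ whose
\emph{symbol}
\begin{equation}
\widehat\psi(r):=\psi(r)/r
\end{equation}
extends to a real-valued continuous function on $[0,\pinf]$. With the norm
$\|\psi\|:=\max|\widehat\psi|$, it is a copy of $C[0,\pinf]$. Set
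$\theta_t(r):=(r-t)_+$ for $t\geq0$, so that $\theta_0=\id$. The linear
combinations of the functions $\theta_t$ will be called \emph{polygonal}.

Polygonal functions are dense in $\Ac$, and a nondecreasing function in $\Ac$
is a limit of nondecreasing polygonal ones. To see this, choose
$0<t_1<\cdots<t_m<\pinf$ which divide $[0,\pinf]$ into intervals on which
$\widehat\psi$ oscillates by at most $\varepsilon$. Interpolate $\psi$ linearly
at $0,t_1,\ldots,t_m$, and continue by $\widehat\psi(t_m)r$. The new symbol is
monotone on each of these intervals and constant on the two outer ones, so the
error is at most $\varepsilon$.

\begin{definition}{\rm\textbf{(functional calculus)}}
\label{d:calc}
A \emph{functional calculus} on $X$ is a linear map $\psi\mapsto\psi_*$ from
$\Ac$ to the space of gradients on $X$ such that $\id_*=\Id$ and the following
hold:
\begin{enumerate}
\item\label{d:calci}
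For every $x\in X$, there is a finite positive measure $\mu_x$ on $[0,\pinf]$
with
\begin{equation}
\label{e:gram}
(\forall\psi,\chi\in\Ac)\quad
\scal{\psi_*x}{\chi_*x}=\int\widehat\psi\,\widehat\chi\,d\mu_x .
\end{equation}
\item\label{d:calcii}
$\psi_*(tx)=(\psi(t\,\cdot))_*x$ for all $\psi\in\Ac$, $t>0$ and $x\in X$.
\end{enumerate}
\end{definition}

The measure $\mu_x$ is unique and has mass $\|x\|^2$, so
$\|\psi_*x\|\leq\|\psi\|\,\|x\|$. The potential of $\psi_*$ that vanishes at
$0$ is
\begin{equation}
\label{e:pot}
x\mapsto\int_0^1\scal{\psi_*(tx)}{x}\,dt=\int\frac{\Psi(r)}{r^2}\,d\mu_x(r),
\quad\text{where }\Psi(r):=\int_0^r\psi .
\end{equation}
At $r\in\{0,\pinf\}$, the integrand takes its limit value $\widehat\psi(r)/2$.

\begin{lemma}
\label{l:ext}
Let $\psi\in\Ac$ and let $R$ be a gradient. Suppose that $\id$ and the
functions $t\psi(\cdot/t)$, $t>0$, span a dense subspace of $\Ac$. Assign to
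them the mappings $\Id$ and $tR(\cdot/t)$. If, for every $x\in X$, some finite
positive measure satisfies \eqref{e:gram} for all pairs of these functions,
then there is a unique functional calculus with $\psi_*=R$.
\end{lemma}
\begin{proof}
By \eqref{e:gram}, the assignment extends to a well-defined linear map on the
span, and $\|\chi_*x\|\leq\|\chi\|\,\|x\|$ there. It therefore extends to $\Ac$
by limits that are uniform on bounded sets. Both properties in
Definition~\ref{d:calc} hold for the spanning functions and pass to the limit.
Uniqueness follows from Definition~\ref{d:calc}\ref{d:calcii} and density.
\end{proof}

\begin{theorem}{\rm\textbf{(spectral sets and functional calculi)}}
\label{t:bij}
The relation $(\theta_1)_*=\Id-\px{C}$ defines a bijection between spectral
sets and functional calculi. The measures of the calculus are those described by
\eqref{e:mu}.
\end{theorem}
\begin{proof}
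Let $C$ be spectral and fix $x\in X$. By Theorem~\ref{t:sets} and
Lemma~\ref{l:flow}, $t\mapsto T_tx$ is a gradient flow of $\sigma$ on
$\left[s,\pinf\right[$ for every $s>0$. Hence $h(t):=\sigma(T_tx)$ is
nonnegative, nonincreasing and convex for $t>0$, and
$\frac{d}{dt}\|T_tx\|^2=-2h(t)$. In particular, $h(t)\to0$ as $t\to\pinf$. With
the positive measure $\nu:=h''$ on $\left]0,\pinf\right[$ and
$m:=\lim_{t\to\pinf}\|T_tx\|^2$, we obtain
\begin{equation}
\label{e:h}
h(t)=\int(r-t)_+\,d\nu(r)\quad\text{and}\quad
\|T_tx\|^2=m+\int(r-t)_+^2\,d\nu(r).
\end{equation}
Since $\|T_tx\|\leq\|x\|$, there is $m'\geq0$ such that
$\mu_x:=m'\delta_0+r^2\nu+m\delta_{\pinf}$ has mass $\|x\|^2$. If
$0\leq s\leq t$ and $t>0$, then $T_sx-T_tx\in(t-s)F(T_tx)$, and so
\[
\scal{T_sx}{T_tx}=\|T_tx\|^2+(t-s)h(t)
=\int\widehat{\theta_s}\,\widehat{\theta_t}\,d\mu_x .
\]
Lemma~\ref{l:ext} now yields a unique functional calculus with
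$(\theta_1)_*=T_1$. The case $s=t$ is \eqref{e:mu}. Conversely, differentiating
\eqref{e:mu} recovers $h$ and $\nu$, so \eqref{e:mu} and the total mass
determine $\mu_x$.

Now let a functional calculus be given, and set $Q:=(\theta_1)_*$. By
\eqref{e:pot} and \eqref{e:gram}, $Q$ is the gradient of
$\frac12\|Q(\cdot)\|^2$. Lemma~\ref{l:eik} gives $Q=\Id-\px{C}$ with $C$ closed
and convex, and $0\in C$ because $Q0=0$. Scaling gives $(\theta_t)_*=T_t$. Let
$c\in F(u)$, let $0<s<t$, and set $x:=u+sc$ and $c':=(x-T_tx)/t\in F(T_tx)$.
The vectors $c$ and $c'$ are the values at $x$ of the mappings that correspond
to $\min\{r,s\}/s$ and $\min\{r,t\}/t$. The symbols of these two functions
agree on $[t,\pinf]$, so \eqref{e:gram} yields $\scal{c-c'}{T_tx}=0$. Thus
$T_t(u+sc)\in\nc{C}(c)$. Letting $s\downarrow0$, we obtain
Theorem~\ref{t:sets}\ref{t:setsiii}.
\end{proof}

\begin{theorem}{\rm\textbf{(order and composition)}}
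\label{t:comp}
Let $C$ be spectral, and let $\chi\in\Ac$ be nondecreasing. Then the following
hold for the calculus of $C$:
\begin{enumerate}
\item\label{t:compi}
$\chi_*$ is monotone. If $\id-\chi$ is also nondecreasing, then $\chi_*\in\Pm$.
\item\label{t:compii}
$\psi_*\circ\chi_*=(\psi\circ\chi)_*$ for every $\psi\in\Ac$.
\end{enumerate}
\end{theorem}
\begin{proof}
A nondecreasing polygonal function has the form
\begin{equation}
\label{e:poly}
\chi=\sum_{k=1}^ma_k(\theta_{t_{k-1}}-\theta_{t_k})+a\theta_{t_m},
\quad\text{where }0=t_0<\cdots<t_m,\ a_k\geq0,\ a\geq0.
\end{equation}

\ref{t:compi}: The mappings $T_{t_{k-1}}-T_{t_k}$ and $T_{t_m}$ are monotone by
Theorem~\ref{t:sets}. Pass to the limit and use Fact~\ref{f:Moreau}.

\ref{t:compii}: The symbol of $\psi\circ\chi$ is
$(\widehat\psi\circ\chi)\widehat\chi$. Hence $\psi\circ\chi\in\Ac$, and both
sides are linear and continuous in $\psi$. By density and scaling, it suffices
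to treat $\psi=\min\{\cdot,1\}$, i.e., to show that
\begin{equation}
\label{e:trunc}
\px{C}(\chi_*x)=c,\quad\text{where }c:=(\min\{\chi,1\})_*x .
\end{equation}
Both sides are continuous in $\chi$, so we may assume \eqref{e:poly}. By
Theorem~\ref{t:sets}\ref{t:setsiv},
\[
c_k:=\frac{T_{t_{k-1}}x-T_{t_k}x}{t_k-t_{k-1}}\in F(T_{t_k}x).
\]
If $\chi<1$ everywhere, then $a=0$, and $\chi_*x=c$ is a convex combination of
$0,c_1,\ldots,c_m$, so \eqref{e:trunc} holds. Otherwise, after adding a node,
$\chi(t_l)=1$ for some $l\geq1$. Then $c$ is a convex combination of
$c_1,\ldots,c_l$, and $c\in F(T_{t_l}x)$ by
Theorem~\ref{t:sets}\ref{t:setsiii}. Applying \eqref{e:normal} to
$u=T_{t_l}x$, we get
\[
\chi_*x-c=\sum_{k>l}a_k(T_{t_{k-1}}x-T_{t_k}x)+aT_{t_m}x\in\nc{C}(c),
\]
which is \eqref{e:trunc}.
\end{proof}

Given $p\geq1$ and $\lambda>0$, let $j_\lambda$ be the restriction to $\RR_+$
of the proximal mapping of $\lambda\varphi$, where $\varphi:=|\cdot|^p/p$. If
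$p=1$, then $j_\lambda=\theta_\lambda$. If $p>1$, then
\begin{equation}
\label{e:kappa}
\widehat{j_\lambda}(r)=\kappa(\lambda r^{p-2}),
\quad\text{where}\quad\kappa(t)+t\kappa(t)^{p-1}=1 .
\end{equation}
This equation defines a decreasing homeomorphism
$\kappa\colon[0,\pinf]\to[0,1]$. In all cases $j_\lambda\in\Ac$, and both
$j_\lambda$ and $\id-j_\lambda$ are nondecreasing.

\begin{theorem}{\rm\textbf{(the $L^p$ scale)}}
\label{t:scale}
Let $C$ be spectral and let $p\in\left[1,\pinf\right[$. Then $f_{C,p}$ belongs
to $\Gx$, it is homogeneous of degree $p$, and
$\px{\lambda f_{C,p}}=(j_\lambda)_*$ for every $\lambda>0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{t:comp}\ref{t:compi}, $(j_1)_*=\px{f}$ for some $f\in\Gx$.
Since $\px{f}0=0$, we may assume that $f(0)=\min f=0$. Set
$\chi:=j_1+\lambda(\id-j_1)$. The mapping
$\chi_*=\px{f}+\lambda(\Id-\px{f})$ is surjective by Minty's theorem, and
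$\px{\lambda f}\circ\chi_*=\px{f}$. In the same way,
$j_\lambda\circ\chi=j_1$. Theorem~\ref{t:comp}\ref{t:compii} therefore yields
$\px{\lambda f}=(j_\lambda)_*$. By Fact~\ref{f:res}\ref{f:resiv} and
\eqref{e:pot}, the Moreau envelopes of $f$ and $\varphi$ are related by
\[
f_\lambda(x)=\int\frac{\varphi_\lambda(r)}{r^2}\,d\mu_x(r).
\]
As $\lambda\downarrow0$, the integrand increases to $r^{p-2}/p$ on $[0,\pinf]$.
(At an endpoint where $r^{p-2}$ is $0$ or $\pinf$, it equals $0$ or
$1/(2\lambda)$, respectively.) Hence $f=f_{C,p}$. Finally,
Definition~\ref{d:calc} shows that $\mu_{tx}$ is $t^2$ times the image of
$\mu_x$ under $r\mapsto tr$, which gives the homogeneity.
\end{proof}

\section{The spectral theorem}
\label{s:main}

In the four lemmas below, we assume that
\begin{equation}
\label{e:standing}
p\in\left]1,\pinf\right[\setminus\{2\},\quad
\text{$f\in\Gx$ is nonnegative and homogeneous of degree $p$,}
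\end{equation}
and that $\px{f}\px{f}$ is a gradient. Set $J_\lambda:=\px{\lambda f}$ and
$D:=\cdom f$. Then $f(0)=0$, $J_\lambda0=0$, and $D$ is a closed convex cone.
From $\partial f(ty)=t^{p-1}\partial f(y)$ we get
\begin{equation}
\label{e:scaling}
(\forall t>0)\quad J_\lambda(tx)=tJ_{\lambda t^{p-2}}x .
\end{equation}
Differentiating the equation in \eqref{e:kappa} gives
\begin{equation}
\label{e:kode}
\omega(t)\,t\kappa'(t)=-\kappa(t)\big(1-\kappa(t)\big),\quad\text{where }
\omega:=1+(p-2)(1-\kappa)=\kappa+(p-1)(1-\kappa).
\end{equation}
Note that $\omega\geq\kappa$ and $\omega\geq\min\{1,p-1\}>0$.

\begin{lemma}
\label{l:pairs}
For all $\lambda,\nu>0$, the mapping $J_\lambda J_\nu$ is a gradient. Moreover,
if $x\in X$ and $y:=\px{D}x$, then $J_\lambda x=J_\lambda y$ and
$\scal{x-y}{J_\lambda y}=0$.
\end{lemma}
\begin{proof}
Since $p\neq2$, we can write $\lambda=t^{p-2}$. By \eqref{e:scaling},
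$J_\lambda^2=t^{-1}J_1^2(t\,\cdot)$ is a gradient, say $J_\lambda^2=\nabla g$.
Write also $J_\lambda=\nabla h$. Given $x\in X$, set $v:=J_\nu x$ and
$w:=v+(\lambda/\nu)(x-v)$. These are Lipschitz functions of $x$, and
\[
x=(1-\nu/\lambda)v+(\nu/\lambda)w,\qquad J_\lambda w=v,\qquad
\nabla h(v)=\nabla g(w)=J_\lambda J_\nu x .
\]
A first-order expansion of $h$ and $g$ shows that
$x\mapsto(1-\nu/\lambda)h(v)+(\nu/\lambda)g(w)$ has Fr\'echet gradient
$J_\lambda J_\nu$.

Letting $\nu\downarrow0$, we see that $J_\lambda\px{D}$ is a gradient. Set
$n:=x-y$, which is orthogonal to $y$ and lies in the polar cone of $D$. For
$s,t\geq0$, we have $J_\lambda\px{D}(sy+tn)=J_\lambda(sy)$. Integration around
the rectangle with vertices $0,y,y+n,n$ thus gives $\scal{J_\lambda y}{n}=0$.
Hence $n\in\nc{D}(J_\lambda y)$, and
$x-J_\lambda y=(y-J_\lambda y)+n\in\lambda\partial f(J_\lambda y)$.
\end{proof}

We now come to the main step.

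\begin{lemma}{\rm\textbf{(a linear model for the proximal path)}}
\label{l:key}
Suppose that $X$ is separable. For every $y$ in a dense subset of $D$, there is
a nonnegative self-adjoint linear operator $S$, possibly unbounded, in a closed
subspace containing $y$ such that
\begin{equation}
\label{e:model}
(\forall\lambda>0)\quad J_\lambda y=\kappa(\lambda S)y .
\end{equation}
\end{lemma}
\begin{proof}
By Fact~\ref{f:res}\ref{f:resi}, the mapping
$(x,\lambda)\mapsto(J_1x,J_\lambda J_1x)$ is locally Lipschitz. Apply
Fact~\ref{f:Phelps} in the variables $(x,\log\lambda)$, and then Fubini's
theorem. We obtain a dense set of points $x$ such that this mapping is
G\^ateaux differentiable at $(x,\lambda)$ for almost every $\lambda>0$. Fix
such a point, and set
\[
y:=J_1x,\quad b:=x-y\in\partial f(y),\quad z(\lambda):=J_\lambda y .
\]
The points $y$ that arise in this way are dense in $D$. Let $M$ be the
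derivative of $J_1$ at $x$. For almost every $\lambda$, let $N=N(\lambda)$ be
the derivative of $J_\lambda J_1$ at $x$, and let $z'=z'(\lambda)$. The
operator $M$ does not depend on $\lambda$.

\emph{Step 1: consequences of cyclic monotonicity.}
The mappings $J_1$ and $\Id+J_\lambda J_1$ are monotone gradients, by
Lemma~\ref{l:pairs}. Lemma~\ref{l:lin} shows that $M$ and $N$ are self-adjoint,
and $0\leq M\leq\Id$ in the Loewner order. Next, apply Lemma~\ref{l:lin} to the
mapping
\[
(x,\lambda)\mapsto\big(J_\lambda J_1x,\,(J_1x-J_\lambda J_1x)/\lambda\big),
\]
which takes its values in the graph of $\partial f$. Its derivatives in the
directions $(\xi,0)$ and $(0,1)$ are
\[
\big(N\xi,\,(M-N)\xi/\lambda\big)\quad\text{and}\quad
\big(z',\,-z'/\lambda-(y-z)/\lambda^2\big).
\]
Two directions of the first kind show that $N(M-N)$ is self-adjoint and
nonnegative. One direction of each kind gives
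$(M-N)z'=-Nz'-N(y-z)/\lambda$. Thus
\begin{equation}
\label{e:step1}
NM=MN,\qquad N^2\leq NM,\qquad\lambda Mz'=-N(y-z).
\end{equation}

\emph{Step 2: consequences of homogeneity.}
For $t>0$, we have $J_1(ty+t^{p-1}b)=ty$ and
$J_\lambda(ty)=tz(\lambda t^{p-2})$. Differentiation at $t=1$ gives
\begin{equation}
\label{e:step2}
M\big(y+(p-1)b\big)=y,\qquad N\big(y+(p-1)b\big)=z+(p-2)\lambda z' .
\end{equation}

\emph{Step 3: the kernel of $M$.}
By \eqref{e:step1}, $N$ vanishes on $\ker M$, so the ranges of $M$ and $N$ lie
in $(\ker M)^\perp$. By \eqref{e:step2}, $y\in(\ker M)^\perp$, and the component
$z_0$ of $z$ in $\ker M$ satisfies $z_0+(p-2)\lambda z_0'=0$ almost everywhere.
Hence $z_0(\lambda)=\lambda^{1/(2-p)}z_0(1)$. Since $\|z(\lambda)\|\leq\|y\|$
for all $\lambda>0$, it follows that $z_0=0$. Furthermore, $J_1$ is constant on
the segment from $x$ to $y+\partial^0f(y)$, and therefore
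\begin{equation}
\label{e:b0}
b-\partial^0f(y)\in\ker M .
\end{equation}

\emph{Step 4: comparison with the model.}
In $(\ker M)^\perp$, define the nonnegative self-adjoint operator
\[
S:=\frac{M^{-1}-\Id}{p-1}.
\]
Let $\varepsilon>0$, and let $H$ be the spectral subspace of $M$ for the
interval $[\varepsilon,1]$. It reduces $N$, by \eqref{e:step1}. For the rest of
this step, all operators are restricted to $H$ and all vectors are replaced by
their components in $H$. Then $S$ is bounded. The operator $K:=NM^{-1}$ is
self-adjoint, commutes with $S$, and satisfies $K^2\leq K$; hence
$0\leq K\leq\Id$. Equations \eqref{e:step1} and \eqref{e:step2} become
\begin{equation}
\label{e:K}
b=Sy,\qquad\lambda z'=-K(y-z),\qquad Ky=z+(p-2)\lambda z' .
\end{equation}
Write $\kappa$ and $\omega$ for the operators $\kappa(\lambda S)$ and
$\omega(\lambda S)$, which commute with $K$, and set $w:=z-\kappa y$. By
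\eqref{e:K},
\[
\lambda z'=Kw-(\Id-\kappa)Ky=Kw-(\Id-\kappa)\big(z+(p-2)\lambda z'\big),
\]
i.e., $\omega\lambda z'=Kw-(\Id-\kappa)z$. On the other hand, \eqref{e:kode}
gives $\omega\lambda(\kappa y)'=-(\Id-\kappa)\kappa y$. Subtracting, we obtain
\begin{equation}
\lambda w'=\omega^{-1}(K-\Id+\kappa)w .
\end{equation}
The operator on the right is self-adjoint and is bounded above by
$\omega^{-1}\kappa\leq\Id$. So $\lambda\scal{w'}{w}\leq\|w\|^2$ almost
everywhere. Since $w$ is locally Lipschitz, $\|w(\lambda)\|/\lambda$ is
nonincreasing. However, by \eqref{e:kappa}, Fact~\ref{f:res}\ref{f:resiii},
\eqref{e:b0} and \eqref{e:K},
\[
\frac{w(\lambda)}{\lambda}
=S\kappa(\lambda S)^{p-1}y-\frac{y-z(\lambda)}{\lambda}\to Sy-b=0
\quad\text{as }\lambda\downarrow0 .
\]
Therefore $w=0$.

We have shown that the two sides of \eqref{e:model} have the same component in
$H$. Both lie in $(\ker M)^\perp$, by Step~3. Letting $\varepsilon\downarrow0$
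completes the proof.
\end{proof}

The operator $S$ depends on $y$, and we have no control over this dependence.
What survives a passage to the limit is its spectral measure.

\begin{lemma}
\label{l:gram}
For every $x\in X$, there is a positive measure $\rho$ on $[0,\pinf]$, of mass
$\|x\|^2$, such that for all $\lambda,\nu>0$,
\begin{equation}
\label{e:rho}
\scal{x}{J_\lambda x}=\int\kappa(\lambda s)\,d\rho(s),\qquad
\scal{J_\lambda x}{J_\nu x}=\int\kappa(\lambda s)\kappa(\nu s)\,d\rho(s).
\end{equation}
\end{lemma}
\begin{proof}
Since $J_\lambda y$ is jointly continuous in $(\lambda,y)$, the smallest closed
subspace that contains $x$ and is invariant under all $J_\lambda$ is separable.
The restriction of $f$ to it satisfies our assumptions, and its proximal
mappings are the restrictions of the mappings $J_\lambda$. So we may assume
that $X$ is separable.

At a point $y$ as in Lemma~\ref{l:key}, take the spectral measure of $S$ at
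$y$. The functions $\kappa(\lambda\,\cdot)$ are continuous on the compact space
$[0,\pinf]$, so weak$^*$ compactness extends the assertion to all points of
$D$. For general $x$, take the measure for $\px{D}x$ and add the mass
$d_D^2(x)$ at $\pinf$. Since $\kappa(\pinf)=0$, Lemma~\ref{l:pairs} yields
\eqref{e:rho}.
\end{proof}

The last ingredient is an argument of Wiener's Tauberian type.

\begin{lemma}
\label{l:dense}
The constant $1$ and the functions $\kappa(\lambda\,\cdot)$, $\lambda>0$, span
a dense subspace of $C[0,\pinf]$.
\end{lemma}
\begin{proof}
Let $m$ be a finite signed measure that annihilates these functions. Letting
$\lambda\to\pinf$ gives $m(\{0\})=0$. Letting $\lambda\downarrow0$, and using
that $m$ has total mass $0$, gives $m(\{\pinf\})=0$. The function
$k(t):=-t\kappa'(t)$ is nonnegative and bounded by \eqref{e:kode}, and
$\int_0^{\pinf}k(t)\,dt/t=1$. Differentiation in $\lambda$ yields
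$\int k(\lambda s)\,dm(s)=0$. Let $\tau\in\RR$ and integrate against
$\lambda^{\mathrm{i}\tau}\,d\lambda/\lambda$:
\[
\Big(\int_0^{\pinf}t^{\mathrm{i}\tau}k(t)\,\frac{dt}{t}\Big)
\Big(\int s^{-\mathrm{i}\tau}\,dm(s)\Big)=0 .
\]
The substitution $t=(1-\kappa)\kappa^{1-p}$ turns the first factor into
\[
\int_0^1(1-\kappa)^{\mathrm{i}\tau}\kappa^{-\mathrm{i}(p-1)\tau}\,d\kappa
=\frac{\Gamma(1+\mathrm{i}\tau)\,\Gamma(1-\mathrm{i}(p-1)\tau)}
{\Gamma(2-\mathrm{i}(p-2)\tau)}\neq0 .
\]
So the image of $m$ under the logarithm has zero Fourier transform, and $m=0$.
\end{proof}

\begin{theorem}{\rm\textbf{(spectral theorem)}}
\label{t:main}
Let $p\in\left[1,\pinf\right[\setminus\{2\}$, let $f\in\Gx$ be nonnegative and
homogeneous of degree $p$, and set $T:=\px{f}$. Then the following are
equivalent:
\begin{enumerate}
\item\label{t:maini} $T^2$ is a gradient.
\item\label{t:mainii} $T^2\in\Pm$.
\item\label{t:mainiii} $T^n\in\Pm$ and $T^{n+1}\preceq T^n$ for every
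$n\in\mathbb{N}$.
\item\label{t:mainiv} $f=f_{C,p}$ for a spectral set $C$.
\end{enumerate}
In this case $C$ is unique, and $\px{\lambda f}=(j_\lambda)_*$ for every
$\lambda>0$ in the calculus of $C$.
\end{theorem}
\begin{proof}
``\ref{t:mainiv}$\Rightarrow$\ref{t:mainiii}'':
By Theorems~\ref{t:scale} and~\ref{t:comp}\ref{t:compii}, $T^n=(\chi_n)_*$,
where $\chi_n$ is the $n$th iterate of $j_1$. The functions $\chi_n$,
$\id-\chi_n$ and $\chi_n-\chi_{n+1}=(\id-j_1)\circ\chi_n$ are nondecreasing.
Apply Theorem~\ref{t:comp}\ref{t:compi} and Fact~\ref{f:Moreau}.

``\ref{t:mainiii}$\Rightarrow$\ref{t:mainii}$\Rightarrow$\ref{t:maini}'':
Immediate.

``\ref{t:maini}$\Rightarrow$\ref{t:mainiv}'':
We claim that there is exactly one functional calculus with $(j_1)_*=T$. If
$p=1$, then $f$ is the support function of $\partial f(0)\ni0$, and the claim
follows from Theorems~\ref{t:sets} and~\ref{t:bij}. Let $p>1$. For
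$\lambda=t^{2-p}$, we have $tT(\cdot/t)=J_\lambda$ and
$tj_1(\cdot/t)=j_\lambda$. The change of variable $s=r^{p-2}$ is a
homeomorphism of $[0,\pinf]$ which turns $\kappa(\lambda s)$ into
$\widehat{j_\lambda}(r)$. Hence Lemmas~\ref{l:gram} and~\ref{l:dense} verify
the hypotheses of Lemma~\ref{l:ext}, and the claim follows.

Let $C$ be the spectral set that corresponds to this calculus by
Theorem~\ref{t:bij}. By Theorem~\ref{t:scale}, $f$ and $f_{C,p}$ have the same
proximal mapping. Both vanish at $0$, so they are equal. The calculus of any
set as in \ref{t:mainiv} satisfies $(j_1)_*=T$, so $C$ is unique.
\end{proof}

\begin{remark}
The degree $2$ has to be excluded. Indeed, $f_{C,2}=\frac12\|\cdot\|^2$ for
every spectral set $C$, whereas \ref{t:mainiii} holds for every bounded
nonnegative quadratic form. We do not determine which functions of degree $2$
satisfy \ref{t:maini}. Our proof uses $p\neq2$ from its first step, where
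scaling turns one square into the whole family $J_\lambda^2$.
\end{remark}

\section{Consequences and examples}
\label{s:last}

For symmetric sets and $p=1$, the orthogonality relation and the decomposition
of $x$ below go back to \cite{BGMEC,BBCN}.

\begin{corollary}{\rm\textbf{(expansion in eigenvectors)}}
\label{c:exp}
Let $f$ satisfy the assumptions and the equivalent conditions of
Theorem~\ref{t:main}, with spectral set $C$. Let $x\in X$, and set
$e(t):=\partial^0\sigma_C(x-\px{tC}x)$ for $t>0$. Then the following hold:
\begin{enumerate}
\item\label{c:expi}
$e(t)\in\partial f(e(t))$, and $\scal{e(s)}{e(t)}=\|e(t)\|^2$ for $0<s\leq t$.
\item\label{c:expii}
The limits $x_0:=\lim_{t\downarrow0}\px{tC}x$ and
$x_\infty:=\lim_{t\to\pinf}(x-\px{tC}x)$ exist. For every Lipschitz function
$\psi\in\Ac$, we have, with an improper integral,
\begin{equation}
\label{e:expansion}
\psi_*x=\widehat\psi(0)\,x_0+\int_0^{\pinf}\psi'(t)\,e(t)\,dt
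+\widehat\psi(\pinf)\,x_\infty .
\end{equation}
In particular, this expands $x$ $(\psi=\id)$ and $\px{\lambda f}x$
$(\psi=j_\lambda)$.
\item\label{c:expiii}
If $x\in\cdom f$, then the gradient flow of $f$ starting at $x$ is
$t\mapsto(\eta_t)_*x$, where
$\eta_t(r):=r\big(1+(p-2)tr^{p-2}\big)_+^{1/(2-p)}$ for $r,t>0$.
\item\label{c:expiv}
If $p>1$, then $f^*=f_{C,p/(p-1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:expi}: By Theorem~\ref{t:sets}, $e:=e(t)$ is an eigenvector of $C$. So
$T_s(2e)=\theta_s(2)e$ for every $s\geq0$, and hence $\psi_*(2e)=\psi(2)e$ for
every $\psi\in\Ac$. Since $j_1(2)=1$, we get $\px{f}(2e)=e$, i.e.,
$e\in\partial f(e)$. If $s\leq t$, then $e(s)\in F(T_tx)$. The minimality of
$\|e\|$ gives $\scal{e(s)}{e}\geq\|e\|^2$, and the eigenvector property gives
the reverse inequality.

\ref{c:expii}: By \eqref{e:gram}, bounded pointwise convergence of symbols
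implies convergence of the corresponding vectors at $x$. As $a\downarrow0$ and
$b\to\pinf$, the symbols of $\id-\theta_a$ and $\theta_b$ converge in this way
to $1_{\{0\}}$ and $1_{\{\pinf\}}$. So $x_0$ and $x_\infty$ exist. By
Lemma~\ref{l:flow}, $(\theta_a-\theta_b)_*x=\int_a^be$. Approximating $\psi'$
in $L^1[a,b]$ by step functions, we obtain $(\psi_{a,b})_*x=\int_a^b\psi'e$,
where $\psi_{a,b}(r):=\int_0^r\psi'1_{[a,b]}$. The symbols of $\psi_{a,b}$
converge boundedly to $\widehat\psi\,1_{]0,\pinf[}$, which proves
\eqref{e:expansion}.

\ref{c:expiii}: The function $\eta_t$ is the time-$t$ map of the scalar gradient
flow of $\varphi$. The symbols of the $n$th iterates of $j_{t/n}$ converge
boundedly and pointwise on $[0,\pinf]$ to $\widehat{\eta_t}$. Now use
Theorem~\ref{t:comp}\ref{t:compii} and Fact~\ref{f:flow}.

\ref{c:expiv}: We have $\px{f^*}=\Id-\px{f}=(\id-j_1)_*$, and $\id-j_1$ is the
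scalar proximal mapping for the exponent $p/(p-1)$. Apply
Theorem~\ref{t:scale}, noting that $f^*(0)=0$.
\end{proof}

\begin{example}{\rm\textbf{(classical scales)}}
In each of the following cases, the mappings $T_t$ are soft thresholdings and
form a semigroup, so $C$ is spectral.
\begin{enumerate}
\item If $C$ is the unit ball, then $f_{C,p}=\|\cdot\|^p/p$. For $p=1$, we
recover \cite[Example~3.8]{BBW}.
\item If $X=L^2(m)$ and $C=\{x\mid|x|\leq1\text{ a.e.}\}$, then
$f_{C,p}(x)=\frac1p\int|x|^p\,dm$.
\item If $X$ is a space of Hilbert--Schmidt operators and $C$ consists of the
contractions in $X$, then $pf_{C,p}$ is the $p$th power of the Schatten
$p$-norm.
\end{enumerate}
\end{example}

\begin{example}{\rm\textbf{(polygons)}}
A convex polygon in $\RR^2$ with $0$ in its interior is spectral if and only if
each edge contains the foot of the perpendicular from $0$ to its line.
\end{example}
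\begin{proof}
We check Theorem~\ref{t:sets}\ref{t:setsv}; compare
\cite[Proposition~3.7]{BBCN}. The point of least norm of an edge is an
eigenvector exactly when it is this foot. If this holds for both edges at a
vertex $e$, then $\scal{c-e}{e}\leq0$ on these edges, hence on the polygon, so
$e$ is an eigenvector as well.
\end{proof}

\begin{example}{\rm\textbf{(an $L^p$ scale over the total variation)}}
Let $\sigma(x):=\sum_{k<n}|x_{k+1}-x_k|$ on $\RR^n$, and let $1<p<2$. Then
\begin{equation}
f\colon x\mapsto(p-1)\int_0^{\pinf}t^{p-2}\,\sigma(\px{t\sigma}x)\,dt
\end{equation}
is convex and homogeneous of degree $p$, and $\px{f}$ satisfies
\eqref{e:chain}. Its proximal mappings and its gradient flow are obtained from
the total variation flow by the quadrature \eqref{e:expansion}.
\end{example}
\begin{proof}
The set $C:=\partial\sigma(0)$ satisfies Theorem~\ref{t:sets}\ref{t:setsv}; see
\cite{BGMEC,BBCN}. It is bounded, so $\mu_x(\{0\})=\|x_0\|^2=0$. Inserting
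\eqref{e:h} and using Fubini's theorem, we find that $f=f_{C,p}$.
\end{proof}

\end{document}
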